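\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Be}{B_\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bp}{\boldsymbol{\pi}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}

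\begin{document}
\title{Flattening several states at once: the optimal exponent\\ for commuting states and a quantum obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\eps$-ball around a quantum state contains a state which is majorized by every member of the ball. We ask what remains of this fact for $k\geq 3$ states which must all pass through the same channel. For commuting, linearly independent states, we prove that every tuple in the $\eps$-ball can be converted exactly into one fixed tuple, at distance at most $C_k(\eps/w)^{2/k}$ from the centre. Here $w$ measures linear independence and $C_k$ depends only on $k$. Among dimension-independent bounds this is optimal up to the constant, for $\eps\leq w$ and $w$ small enough. For non-commuting triples there is no dimension-independent bound which vanishes with $\eps$: for a small fixed $w$, the worst case in large dimension $d$ is $\min\{1,d\eps\}$ up to a factor $O(\sqrt{\log d})$. The bound for commuting states comes from a theorem on truncating the summands of a Minkowski sum.
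\end{abstract}

\section{Introduction}

Majorization allows one to prove an inequality for many entropies in one step. A good example is the proof by Hanson and Datta \cite{HD17b} of a tight uniform continuity bound for a family of $(h,\phi)$-entropies, which contains the Audenaert--Fannes bound \cite{Aud07}. It starts from the fact that the trace-distance ball $\Be(\sigma)$ has a least element:
\begin{equation}\label{eq:HD}
\sigma_\eps^*\in\Be(\sigma),\qquad \sigma_\eps^*\prec\omega\quad\text{for all }\omega\in\Be(\sigma).
\end{equation}
This \emph{majorization minimizer}, or flattest state, was found in \cite{HY10,HD17a,HOS17}, and the semigroup $\sigma\mapsto\sigma_\eps^*$ is studied further in \cite{HD19}.

Relation \eqref{eq:HD} has an operational reading. Whichever perturbation $\omega$ of $\sigma$ we hold, some unital channel turns it into one and the same state. The perturbation is erased exactly, and the price is a displacement no larger than the radius of the ball. However, as pointed out in \cite{HD17b}, the map $\sigma\mapsto\sigma^*_\eps$ is not linear, and different states call for different channels. Suppose then that a source emits one of several states, each of them perturbed, and that we know the perturbations but not which state was emitted. \emph{Can one channel erase all the perturbations at once, and at what price?}

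The relevant order is Blackwell's \cite{Bla53}, known in the commuting case as matrix majorization \cite{Dah99,FFHT23}. Ordinary majorization is the case of two states, one of which is completely mixed. For two commuting states the price is still at most $\eps$. This follows from the least favourable pairs of Huber \cite{Hub65,HS73} when both states are perturbed, and was shown by van der Meer, Ng and Wehner \cite{MNW17} when one is held fixed. Gour \cite{Gou26} recently used the latter minimizer to obtain optimal bounds for smoothed divergences. These constructions all clip a scalar likelihood ratio. With three or more states the likelihood ratio is a vector, and the order is no longer a lattice \cite{BR14}. We know of no earlier bound on the price in that case.

We show that for $k\geq3$ commuting states which are uniformly linearly independent, the worst-case price over all dimensions is of order $\eps^{2/k}$. We also determine its dependence on the dimension and on the degree of linear independence, up to constants depending on $k$. For three non-commuting states, on the other hand, the worst-case price over all dimensions does not tend to zero with $\eps$, even if one of the three is completely mixed and unperturbed.

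Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} contains the main results. In Section~\ref{sec:strategy} we derive the upper bounds, assuming a geometric result, Theorem~\ref{thm:trim}. The tuples which give the lower bounds are constructed in Section~\ref{sec:lower}. Theorem~\ref{thm:trim} is proved in Section~\ref{sec:trim}, and the lemmas used along the way in Section~\ref{sec:lemmas}. Appendix~\ref{sec:app} records a property of convex functions on a simplex.

\section{Notation and definitions}\label{sec:notation}

Let $\cH$ be a Hilbert space of finite dimension $d$, with set of states $\cD(\cH)$ and completely mixed state $\tau=\one/d$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$; the same symbols denote the $\ell^p$ norms on $\R^k$. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. A \emph{channel} is a completely positive trace-preserving map, and it is \emph{unital} if it fixes $\tau$.

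Bold letters denote tuples $\bs=(\sigma_1,\dots,\sigma_k)\in\cD(\cH)^k$, with $k\geq2$. We set
\[
T(\br,\bs)=\max_i T(\rho_i,\sigma_i),\qquad \Be(\bs)=\{\bo\in\cD(\cH)^k: T(\bo,\bs)\leq\eps\}.
\]
We write $\br\prec\bs$ if there is a channel $\Phi$ with $\Phi(\sigma_i)=\rho_i$ for all $i$. By Uhlmann's theorem, $(\rho,\tau)\prec(\sigma,\tau)$ holds exactly when $\sigma$ majorizes $\rho$.

\begin{definition}
A tuple $\br\in\cD(\cH)^k$ is a \emph{floor} of $\Be(\bs)$ if $\br\prec\bo$ for every $\bo\in\Be(\bs)$. We define
\[
R_\eps(\bs)=\min\{T(\br,\bs):\br\text{ is a floor of }\Be(\bs)\}.
\]
\end{definition}

The floors form a compact set containing $(\tau,\dots,\tau)$, so the minimum exists. The ball has a least element if and only if $R_\eps(\bs)\leq\eps$. We measure linear independence by
\[
w(\bs)=\min\Big\{\Big\|\sum_i a_i\sigma_i\Big\|_1: a\in\R^k,\ \|a\|_1=1\Big\}\in[0,1].
\]
It vanishes exactly for linearly dependent states, and equals one for orthogonal states.

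A tuple is \emph{commuting} if its states commute pairwise. In that case we fix a common eigenbasis $\{|x\rangle\}$. For any tuple $\bo$ which is diagonal in this basis, we write $\omega_i(x)=\langle x|\omega_i|x\rangle$ and $\bo(x)=(\omega_i(x))_{i=1}^k\in\R^k$. The ball around a commuting tuple always includes its non-commuting perturbations.

\section{Main results}\label{sec:main}

\begin{theorem}[Commuting states]\label{thm:comm}
For each $k\geq3$ there are constants $c_k,C_k>0$ such that the following hold for all $\eps\in(0,1]$.
\begin{enumerate}[(a)]
\item Every commuting $k$-tuple $\bs$ in dimension $d$ with $w(\bs)\geq w>0$ satisfies
\begin{equation}\label{eq:upper}
R_\eps(\bs)\leq C_k\min\Big\{1,\ \frac{d\eps}{w},\ \Big(\frac{\eps}{w}\Big)^{2/k}\Big\}.
\end{equation}
\item If $d\geq3^{k-2}$ and $0<w\leq c_k$, there is a commuting $k$-tuple $\bs$ in dimension at most $d$, with $w(\bs)\geq w$, such that
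\begin{equation}\label{eq:lower}
R_\eps(\bs)\geq c_k\min\Big\{1,\ \frac{d\eps}{w},\ \Big(\frac{\eps}{w}\Big)^{2/k}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[General states]\label{thm:quantum}
~\begin{enumerate}[(a)]
\item Every linearly independent $k$-tuple in dimension $d$ satisfies $R_\eps(\bs)\leq 2kd\eps/w(\bs)$.
\item There is an absolute constant $c>0$ such that, for every large enough $d$, some triple $\bs$ in dimension at most $d$ has $w(\bs)\geq c$ and
\[
R_\eps(\bs)\geq c\min\Big\{1,\ \frac{d\eps}{\sqrt{\log d}}\Big\}\qquad\text{for all }\eps\in(0,1].
\]
\end{enumerate}
\end{theorem}

In the setting of \eqref{eq:HD}, where channels are unital, the upper bound takes the following form.

\begin{corollary}[Unital channels]\label{cor:unital}
Let $n\geq2$, and let $\sigma_1,\dots,\sigma_n$ be commuting states with $\sigma_i\leq M\tau$ and $w:=w(\sigma_1,\dots,\sigma_n,\tau)>0$. For $\eps\in(0,1]$ there are states $\rho_1,\dots,\rho_n$ with
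\[
T(\rho_i,\sigma_i)\leq (M+1)\,C_{n+1}\,(\eps/w)^{2/(n+1)}
\]
such that, whenever $T(\omega_i,\sigma_i)\leq\eps$ for all $i$, a single unital channel maps each $\omega_i$ to $\rho_i$.
\end{corollary}

\begin{remark}
~\begin{itemize}
\item The tuples in both lower bounds have $\sigma_k=\tau$ and $\sigma_i\leq2\tau$, and the proofs never perturb $\sigma_k$. Hence the exponent in Corollary~\ref{cor:unital} is optimal, and the corollary fails for two non-commuting states. At $n=1$ the exponent becomes $1$, in agreement with \eqref{eq:HD}.

\item A floor $\br$ satisfies $F(\br)\leq\inf_{\Be(\bs)}F$ for every function $F$ which is non-increasing under channels, such as the Holevo quantity or the optimal probability of identifying the state. This is the property of $\sigma_\eps^*$ which is used in continuity bounds. It characterizes floors, as one sees by taking for $F$ the indicator function of $\{\bo:\br\prec\bo\}$.

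\item Some dependence on $M$ is necessary in Corollary~\ref{cor:unital}. For odd $d$, let $\psi$ be pure and let $\tau_1,\tau_2$ be uniform on two orthogonal halves of its kernel. Put $\sigma_i=\frac12(\psi+\tau_i)$ and $\omega_1=\sigma_1+\eps(\psi-\tau_1)$, with $\eps\leq\frac12$. Then $w(\sigma_1,\sigma_2,\tau)$ is bounded below as $d\to\infty$. Both $\sigma_1-\sigma_2$ and $\omega_1-(1+2\eps)\sigma_2$ have operator norm $O(1/d)$, and unital channels contract this norm. So $\|\rho_2\|_\infty=O(1/(d\eps))$, and $T(\rho_2,\sigma_2)\geq\frac12-O(1/(d\eps))$.

\item We do not optimize the constants, and we do not know whether the factor $\sqrt{\log d}$ can be removed. For non-commuting pairs we claim nothing beyond Theorem~\ref{thm:quantum}(a).
\end{itemize}
\end{remark}

\section{Proof strategy}\label{sec:strategy}

The simplest way to erase a perturbation is to cover it with depolarizing noise.

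\begin{proof}[Proof of Theorem~\ref{thm:quantum}(a)]
Let $w=w(\bs)$ and $\delta=2kd\eps/w$. We may assume $\delta<1$, so that $\eps\leq w/4$. If $\bo\in\Be(\bs)$, then $w(\bo)\geq w-2\eps\geq w/2$. By the Hahn--Banach theorem there are self-adjoint $W_i$ with $\|W_i\|_\infty\leq2/w$, $\tr(W_i\omega_i)=1$, and $\tr(W_i\omega_l)=0$ for $l\neq i$. The map
\[
\Phi(X)=(1-\delta)X+\delta\tr(X)\,\tau+(1-\delta)\sum_i\tr(W_iX)\,(\sigma_i-\omega_i)
\]
preserves the trace. Its last two terms together have Choi matrix $\frac\delta d\one+(1-\delta)\sum_iW_i^{\mathsf T}\otimes(\sigma_i-\omega_i)$, which is positive semidefinite since $\|\sigma_i-\omega_i\|_\infty\leq\eps$. So $\Phi$ is a channel. It maps $\omega_i$ to $(1-\delta)\sigma_i+\delta\tau$, and these states form a floor within distance $\delta$ of $\bs$.
\end{proof}

To remove the dimension for commuting $\bs$, we pass to a dual problem. For a diagonal tuple $\bo$ and a polytope $A\subset\R^k$, let
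\[
V_{\bo}(A)=\sum_x\max_{a\in A}\,a\cdot\bo(x).
\]
As in \cite{Bla53}, this is the value of the decision problem with payoff vectors in $A$. It is increasing in $A$ and additive under Minkowski sums. We call $s(a)=-\sum_ia_i$ the \emph{depth} of $a\in\R^k$. The following lemma is proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:dual}
Let $\bs$ be commuting and $0<\delta<R_\eps(\bs)$. There are diagonal tuples $\bo^1,\dots,\bo^J\in\Be(\bs)$ and polytopes $A,A_1,\dots,A_J\subset\R^k$ with the following properties. Each $A_j$ contains $0$ and lies in $\{s\geq0\}$, the polytope $A$ lies in $A_1+\dots+A_J$ and has $\ell^1$-diameter at most $1/k$, and
\begin{equation}\label{eq:dual}
\sum_jV_{\bo^j}(A_j)<V_{\bs}(A)-\frac\delta k.
\end{equation}
\end{lemma}

If each $\bo^j$ were replaced by $\bs$, the left side of \eqref{eq:dual} would be at least $V_{\bs}(A)$. The replacement costs about $\eps$ times the sum of the sizes of the $A_j$, and neither these sizes nor $J$ are under control. We therefore truncate the summands, in such a way that their sum still nearly does the work of $A$.

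Let $E$ be a real normed space, with dual norm $\|\cdot\|_*$ on $E^*$. For a polytope $A\subset E\times[0,\infty)$, define
\[
A[t]=\{(p,s)\in A:s\leq t\},\qquad f_A(u,y)=\max_{(p,s)\in A}\big(u(p)-ys\big)\quad(u\in E^*,\ y\in\R).
\]
Our main technical result is the following. Its proof is given in Section~\ref{sec:trim}.

\begin{theorem}\label{thm:trim}
Let $\dim E=n\geq2$, and let $A_1,\dots,A_J\subset E\times[0,\infty)$ be polytopes containing the origin. Let $S=\sum_jA_j$, and assume that $\|p\|\leq1$ for all $(p,s)\in S[2]$. For every $h\in(0,1]$ there are $\lambda_1,\dots,\lambda_J\geq0$ with
\[
\sum_j\lambda_j\leq K_n\,h^{-(n-1)/2},
\]
where $K_n$ depends only on $n$, such that $S'=\sum_jA_j[\lambda_j]$ satisfies
\begin{equation}\label{eq:trim}
f_{S[1]}(u,y)\leq f_{S'}(u,y)+h\|u\|_*\qquad\text{for all }u\in E^*,\ y\geq0.
\end{equation}
\end{theorem}

One could approximate $S[1]$ by a polytope with $O(h^{-n/2})$ vertices \cite{Dud74,BI75} and decompose each vertex separately, but this leads only to the exponent $2/(k+1)$. The point of Theorem~\ref{thm:trim} is that the depth direction comes for free.

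\begin{proof}[Proof of Theorem~\ref{thm:comm}(a)]
Put $\eta=\eps/w$. In view of Theorem~\ref{thm:quantum}(a) and $R_\eps\leq1$, it suffices to show $R_\eps(\bs)\leq C_k\eta^{2/k}$ for $\eta\leq\frac14$. Apply Lemma~\ref{lem:dual} to any $0<\delta<R_\eps(\bs)$, and write $v_j=V_{\bo^j}(A_j)\geq0$ and $S=\sum_jA_j$.

For $a\in A$, the bound on the diameter gives $V_{\bs}(A)\leq-s(a)+\frac1k\sum_x\|\bs(x)\|_\infty\leq1-s(a)$. Since $s(a)\geq0$, inequality \eqref{eq:dual} implies
\begin{equation}\label{eq:apriori}
\sum_jv_j\leq1,\qquad s(a)\leq1\quad\text{for all }a\in A.
\end{equation}
Write $\|a\|_{\bo}=\|\sum_ia_i\omega_i\|_1$. Then $\|a\|_{\bo^j}\geq\|a\|_{\bs}-2\eps\|a\|_1\geq\frac12\|a\|_{\bs}$. As $0\in A_j$, every $a\in A_j$ satisfies $v_j\geq\sum_x\max\{0,a\cdot\bo^j(x)\}=\frac12(\|a\|_{\bo^j}-s(a))$. Hence
\begin{equation}\label{eq:size}
w\|a\|_1\leq\|a\|_{\bs}\leq2s(a)+4v_j\qquad\text{for all }a\in A_j.
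\end{equation}

Let $E=\ker s$, of dimension $n=k-1$, with the norm $\frac1{10}\|\cdot\|_{\bs}$. Identify $a\in\R^k$ with $(p,s(a))\in E\times\R$, where $p=a+s(a)e_1$ and $e_1$ is the first standard basis vector. By \eqref{eq:apriori} and \eqref{eq:size}, points of $S[2]$ have $\|p\|_{\bs}\leq\|a\|_{\bs}+2\leq10$. So Theorem~\ref{thm:trim} applies, and $A\subset S[1]$.

We have $a\cdot\bs(x)=u_x(p)-\sigma_1(x)s(a)$, where $u_x(p)=p\cdot\bs(x)$. Let $b_1,\dots,b_n$ be an Auerbach basis of $E$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $\sum_x\|u_x\|_*\leq\sum_x\sum_l|b_l\cdot\bs(x)|=\sum_l\|b_l\|_{\bs}=10n$. Summing \eqref{eq:trim} over $(u,y)=(u_x,\sigma_1(x))$ gives
\[
V_{\bs}(A)\leq\sum_jV_{\bs}(A_j[\lambda_j])+10nh.
\]
Since $\sum_x\|\bs(x)-\bo^j(x)\|_\infty\leq2k\eps$, inequality \eqref{eq:size} yields
\[
V_{\bs}(A_j[\lambda_j])\leq V_{\bo^j}(A_j[\lambda_j])+2k\eps\max_{a\in A_j[\lambda_j]}\|a\|_1\leq v_j+2k\eta\,(2\lambda_j+4v_j).
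\]
Comparing with \eqref{eq:dual}, we obtain
\[
\frac\delta k<10nh+2k\eta\,\big(2K_nh^{-(k-2)/2}+4\big).
\]
The choice $h=\eta^{2/k}$ gives $\delta\leq C_k\eta^{2/k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unital}]
Let $k=n+1$ and $\bs=(\sigma_1,\dots,\sigma_n,\tau)$. Take a floor $\br$ within $\delta=C_k(\eps/w)^{2/k}$ of $\bs$. The image of a floor under a channel is a floor, so after dephasing we may assume that $\br$ is diagonal. Let $\Xi$ be the classical channel which keeps $x$ with probability $\min\{1,\tau(x)/\rho_k(x)\}$, and otherwise samples from the normalized positive part of $\tau-\rho_k$. Then $\Xi(\rho_k)=\tau$, and
\[
T(\Xi(\sigma_i),\sigma_i)\leq M\sum_{x:\rho_k(x)>\tau(x)}\tau(x)\Big(1-\frac{\tau(x)}{\rho_k(x)}\Big)\leq M\,T(\rho_k,\tau)\leq M\delta.
\]
Thus $\Xi(\br)$ is a floor within $(M+1)\delta$ of $\bs$ whose last entry is $\tau$. Any channel which maps $(\omega_1,\dots,\omega_n,\tau)$ to it is unital.
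\end{proof}

\section{Tuples which are far from every floor}\label{sec:lower}

Both constructions consist of many parts of small weight, none of which can be reproduced from the others. A single perturbation damages only one part, but a floor must bear the damage to all of them.

\subsection{Commuting states}

Here the parts are points of a paraboloid. The computation is analogous to the one for floating bodies, where caps of a fixed volume are cut from a convex body \cite{BL88}.

\begin{proof}[Proof of Theorem~\ref{thm:comm}(b)]
Let $m=k-2$ and $q\geq3$. Let $Z\subset[-1,1]^m$ be the grid with $q$ equally spaced points on each axis, including $\pm1$. Put $N=q^m$, and let $\bar r$ be the mean over $Z$ of the squared Euclidean norm $|z|^2$. For $0<\beta\leq1/(m+1)$, define a diagonal tuple on $\CC^Z$ by
\[
\sigma_i(z)=\frac{1+z_i}N\quad(i\leq m),\qquad\sigma_{k-1}(z)=\frac{1+\beta(|z|^2-\bar r)}N,\qquad\sigma_k(z)=\frac1N.
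\]
The functions $1,z_1,\dots,z_m,|z|^2-\bar r$ are orthogonal on $Z$ and bounded by $m$. Their mean squares are positive for each $q\geq3$ and have positive limits as $q\to\infty$. Pairing $\sum_ia_i\sigma_i$ with these functions therefore bounds $|\sum_ia_i|,|a_1|,\dots,|a_m|$ and $\beta|a_{k-1}|$ by a multiple of $\|\sum_ia_i\sigma_i\|_1$ depending only on $k$. So $w(\bs)\geq b_k\beta$ for some $b_k>0$. We take $\beta=w/b_k$, which is admissible if $c_k$ is small enough.

Let $h=\min\{q^{-2},N\eps/\beta\}$. For $\zeta\in Z$, let $\bo^\zeta$ agree with $\bs$ except that
\[
\omega^\zeta_{k-1}=\sigma_{k-1}+\frac{\beta h}N\big(|\zeta\rangle\langle\zeta|-\tau\big).
\]
This is a state, and $\bo^\zeta\in\Be(\bs)$. For any tuple $\br$ consider the operator
\[
L_\zeta(\br)=\frac{\rho_{k-1}-\rho_k}\beta+\Big(\bar r+\frac hN-h+|\zeta|^2\Big)\rho_k-2\sum_{i\leq m}\zeta_i(\rho_i-\rho_k).
\]
Then $L_\zeta(\bo^\zeta)$ is diagonal, with entry $0$ at $\zeta$ and $(|z-\zeta|^2-h)/N\geq0$ at $z\neq\zeta$. Channels preserve positivity, so a floor $\br$ has $L_\zeta(\br)\geq0$ for every $\zeta$. Consequently
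\[
0\leq\sum_\zeta\langle\zeta|L_\zeta(\br)|\zeta\rangle=\bar r+\frac hN-h+\sum_\zeta\langle\zeta|\Big(|\zeta|^2\rho_k-2\sum_{i\leq m}\zeta_i(\rho_i-\rho_k)\Big)|\zeta\rangle.
\]
The last sum equals $-\bar r$ when $\br=\bs$, and in general differs from this value by at most $9m\,T(\br,\bs)$. Hence $R_\eps(\bs)\geq h(1-1/N)/(9m)\geq h/(14m)$.

Finally, choose $q=\max\{3,\lfloor\min\{d^{1/m},(\beta/\eps)^{1/k}\}\rfloor\}$. Then $N\leq d$, and
\[
q^{-2}\geq\min\{1/9,(\eps/\beta)^{2/k}\},\qquad N\eps/\beta\geq2^{-m}\min\{d\eps/\beta,(\eps/\beta)^{2/k}\}.
\]
This proves \eqref{eq:lower}.
\end{proof}

\subsection{Non-commuting states}

The points of a finer grid are closer together, which is why the last bound tends to zero with $\eps$. Tuples of matrices can be arbitrarily numerous and yet stay far apart. This phenomenon goes back to Junge and Pisier \cite{JP95}. We use Pisier's quantitative version \cite{Pis14}: \emph{there are an integer $g$ and constants $\alpha,\kappa>0$ such that, for all large $m$, there exist at least $e^{\alpha m^2}$ tuples $(U_1^j,\dots,U_g^j)$ of $m\times m$ unitaries with}
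\begin{equation}\label{eq:pisier}
\Big\|\sum_{a=1}^gU_a^i\otimes\overline{U_a^j}\Big\|_\infty\leq(1-\kappa)g\qquad\text{for }i\neq j.
\end{equation}
We encode each tuple in three states, using the factorization behind Ando's description of operators of numerical radius one \cite{And73}. Encodings of several unitaries in an operator system of very small dimension also occur in recent work related to the Smith--Ward problem; see for instance \cite{Har25}.

Let $r=2g+1$ and $D=(r+1)m$. Define $P,Q:(\CC^m)^{r+1}\to(\CC^m)^r$ by
\[
P(\xi_0,\dots,\xi_r)=(\xi_0,\dots,\xi_{r-1}),\qquad Q(\xi_0,\dots,\xi_r)=(\xi_1,\dots,\xi_r).
\]
On $(\CC^m)^r=\CC^r\otimes\CC^m$, with blocks labelled $0,\dots,r-1$, let
\begin{equation}\label{eq:G}
G_j=\one+\frac1{2\sqrt g}\sum_{a=1}^g\Big(|0\rangle\langle2a|\otimes U_a^j+|2a\rangle\langle0|\otimes(U_a^j)^*\Big).
\end{equation}
Then $\frac12\one\leq G_j\leq\frac32\one$, and $H_j=P^*G_jP+Q^*G_jQ$ satisfies $\frac12\one\leq H_j\leq3\one$. Put
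\[
Z_j=2H_j^{-1/2}Q^*G_jPH_j^{-1/2}=X_j+\mathrm{i}Y_j,
\]
with $X_j,Y_j$ self-adjoint. For $z$ on the unit circle,
\begin{equation}\label{eq:pencil}
L_j(z):=(Q-zP)^*G_j(Q-zP)=H_j^{1/2}\big(\one-\re(zZ_j)\big)H_j^{1/2}.
\end{equation}
This operator is positive semidefinite. Its kernel is the range of the map $v(z):\xi\mapsto(\xi,z\xi,\dots,z^r\xi)$. So the largest eigenvalue of $\re(zZ_j)$ is $1$, with multiplicity $m$. In particular $X_j$ and $Y_j$ have norm at most one. Conjugation by $\sum_a(-1)^a|a\rangle\langle a|\otimes\one$ fixes $H_j$ and changes the sign of $Z_j$, so $\tr Z_j=0$. We therefore have triples of states
\[
\bp^j=\Big(\frac{\one+X_j}D,\ \frac{\one+Y_j}D,\ \frac{\one}D\Big).
\]
Fix $N\geq2$ of them. The next lemma, proved in Section~\ref{sec:lemmas}, says that none can be made from the others, even with postselection.

\begin{lemma}\label{lem:separated}
There is an absolute constant $c_0>0$ such that, for every $j$ and all completely positive maps $\Lambda_i$ on the $D\times D$ matrices,
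\[
\sum_{l=1}^3\Big\|\pi_l^j-\sum_{i\neq j}\Lambda_i(\pi_l^i)\Big\|_1\geq c_0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(b)]
Take $m=\lceil\sqrt{(\ln d)/\alpha}\rceil$ and $N=\lfloor d/D\rfloor$. For large $d$ we have $2\leq N\leq e^{\alpha m^2}$. Let $\sigma_l=\frac1N\bigoplus_{j=1}^N\pi_l^j$ for $l=1,2,3$.

For $a\in\R^3$ and $a_0=a_1+a_2+a_3$, we have $\sum_la_l\pi_l^j=(a_0\one+a_1X_j+a_2Y_j)/D$. Its trace norm is at least $|a_0|$, and also at least $\frac mD(a_1^2+a_2^2)^{1/2}-|a_0|$. So $w(\bs)$ is bounded below by an absolute constant.

Let $t=\min\{1,N\eps\}$ and let $\br$ be a floor. Fix $j$ and some $j'\neq j$. Replacing the part $\bp^j$ of $\bs$ by $(1-t)\bp^j+t\bp^{j'}$ gives a tuple in $\Be(\bs)$, which some channel maps to $\br$. Let $\rho^j_l$ be $N$ times the $j$th diagonal block of $\rho_l$. Then
\[
\rho_l^j=(1-t)\Theta(\pi_l^j)+\sum_{i\neq j}\Lambda_i(\pi_l^i),
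\]
where $\Theta$ and the $\Lambda_i$ are completely positive and independent of $l$, and $\Theta$ does not increase the trace. The map $\Omega=\sum_{b\geq0}(1-t)^b\Theta^b$ is completely positive, inverts $\mathrm{id}-(1-t)\Theta$, and increases trace norms by a factor of at most $1/t$. Since
\[
\Omega(\pi_l^j-\rho_l^j)=\pi_l^j-\sum_{i\neq j}\Omega\Lambda_i(\pi_l^i),
\]
Lemma~\ref{lem:separated} gives $\sum_l\|\pi_l^j-\rho_l^j\|_1\geq c_0t$. We average over $j$. Passing to diagonal blocks does not increase the trace norm, so $6T(\br,\bs)\geq c_0t$. As $N$ is of order $d/\sqrt{\log d}$, the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:trim}}\label{sec:trim}

We first find, for each $u$, a threshold for $y$. Below it, $f_{S[1]}(u,y)$ is determined by a single convex function of $u$. Above it, the maximizers in the $A_j$ can be taken to have total depth at most $2$. We then cover the directions $u$ by $O(h^{-(n-1)/2})$ simplices, and show that a bounded total depth suffices for all directions in one simplex.

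\subsection{The threshold}

For $t\geq0$ let $\varphi_t(u)=\max\{u(p):(p,s)\in S[t]\}$. This function is sublinear in $u$, and concave and non-decreasing in $t$. For $t\leq2$ it satisfies $0\leq\varphi_t(u)\leq\|u\|_*$. For $y\geq0$ we have
\[
f_S(u,y)=\sum_jf_{A_j}(u,y)=\max_{t\geq0}\big(\varphi_t(u)-yt\big).
\]
Define $y_0(u)=\varphi_2(u)-\varphi_1(u)\geq0$. Concavity in $t$ gives
\begin{equation}\label{eq:below}
\varphi_t(u)\leq\varphi_1(u)-(1-t)\,y_0(u)\qquad\text{for }0\leq t\leq1.
\end{equation}
It also shows that for $y\geq y_0(u)$ the maximum over $t$ is attained in $[0,2]$, so that
\begin{equation}\label{eq:above}
0\leq f_S(u,y)-f_S(u,y')\leq2(y'-y)\qquad\text{for }y_0(u)\leq y\leq y'.
\end{equation}
For $y=y_0(u)$ the maximum is attained in $[1,2]$. Hence
\begin{equation}\label{eq:psi}
f_S(u,y_0(u))=\psi(u)-2\varphi_2(u),\qquad\text{where }\ \psi=\max_{1\leq t\leq2}\big(\varphi_t+t\varphi_1+(2-t)\varphi_2\big).
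\end{equation}
The function $\psi$ is sublinear, with $0\leq\psi(u)\leq3\|u\|_*$. Thus both the threshold and the value at the threshold are differences of convex functions. We collect these functions in the norm
\[
\Psi(u)=\|u\|_*+(\varphi_1+\varphi_2+\psi)(u)+(\varphi_1+\varphi_2+\psi)(-u),
\]
which satisfies $\Psi(u)\leq11\|u\|_*$.

\subsection{Choosing the depths}

We state two lemmas, whose proofs are in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:cover}
Let $\Psi$ be a norm on a real space of dimension $n\geq2$, and let $h\in(0,1]$. The sphere $\{\Psi=1\}$ can be covered by at most $K'_nh^{-(n-1)/2}$ simplices of dimension $n$, on each of which $|\Psi-1|\leq h$. The constant $K'_n$ depends only on $n$.
\end{lemma}

Fix such a covering for our norm $\Psi$. For a function $f$ on a simplex $\Sigma$ of the covering, let $If$ be the affine function which agrees with $f$ at the vertices, and let $\gap f=If-f$. The gap is linear in $f$, and non-negative when $f$ is convex. Since $\gap\Psi\leq2h$ and all the summands of $\Psi$ are convex,
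\begin{equation}\label{eq:gaps}
\gap\varphi_1,\ \gap\varphi_2,\ \gap\psi\in[0,2h]\qquad\text{on }\Sigma.
\end{equation}
In particular the affine function $\ell_\Sigma=Iy_0+2h$ satisfies
\begin{equation}\label{eq:ell}
y_0\leq\ell_\Sigma\leq y_0+4h\qquad\text{on }\Sigma.
\end{equation}
For $u\in\Sigma$, put
\[
D_j^\Sigma(u)=f_{A_j}\big(u,\ell_\Sigma(u)\big)-f_{A_j}\big(u,\ell_\Sigma(u)+h\big)\geq0.
\]
By \eqref{eq:above}, $\sum_jD_j^\Sigma(u)\leq2h$ for each $u\in\Sigma$. The key step is that each term may be maximized separately, at the cost of a constant factor.

\begin{lemma}\label{lem:max}
For each simplex $\Sigma$ of the covering, $\sum_j\max_{u\in\Sigma}D_j^\Sigma(u)\leq14(n+1)h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
For each $\Sigma$, with centroid $\bar u$, choose $(p^\Sigma,s^\Sigma)\in S[1]$ with $\bar u(p^\Sigma)=\varphi_1(\bar u)$. The convex function $u\mapsto\varphi_1(u)-u(p^\Sigma)$ is non-negative and vanishes at $\bar u$. By Proposition~\ref{prop:simplex}(b) and \eqref{eq:gaps},
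\begin{equation}\label{eq:net}
u(p^\Sigma)\geq\varphi_1(u)-2(n+1)h\qquad\text{for }u\in\Sigma.
\end{equation}
Write $(p^\Sigma,s^\Sigma)=\sum_j(p_j^\Sigma,s_j^\Sigma)$ with $(p_j^\Sigma,s_j^\Sigma)\in A_j$, and define
\[
\lambda_j=\sum_\Sigma\Big(s_j^\Sigma+\frac1h\max_{u\in\Sigma}D_j^\Sigma(u)\Big).
\]
By the two lemmas, $\sum_j\lambda_j\leq(14n+15)K'_nh^{-(n-1)/2}$. Moreover every $(p^\Sigma,s^\Sigma)$ belongs to $S'$.

Now let $\Psi(u)=1$ and $y\geq0$, and let $\Sigma$ contain $u$. There are two cases.
\begin{enumerate}[label=Case \arabic*:,leftmargin=*]
\item $y\geq\ell_\Sigma(u)+h$. Let $(p,s)\in A_j$ attain $f_{A_j}(u,y)$. Since $f_{A_j}(u,\cdot)$ is convex,
\[
hs\leq f_{A_j}(u,y-h)-f_{A_j}(u,y)\leq D_j^\Sigma(u).
\]
So $s\leq\lambda_j$. This holds for every $j$, and therefore $f_{S'}(u,y)=f_S(u,y)\geq f_{S[1]}(u,y)$.

\item $y<\ell_\Sigma(u)+h$. Then $y\leq y_0(u)+5h$. By \eqref{eq:below}, every $(p,s)\in S[1]$ satisfies
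\[
u(p)-ys\leq\varphi_1(u)-y+(1-s)\big(y-y_0(u)\big)\leq\varphi_1(u)-y+5h.
\]
On the other hand, \eqref{eq:net} gives $f_{S'}(u,y)\geq u(p^\Sigma)-ys^\Sigma\geq\varphi_1(u)-y-2(n+1)h$.
\end{enumerate}
In both cases $f_{S[1]}(u,y)\leq f_{S'}(u,y)+(2n+7)h\Psi(u)$. By homogeneity this extends to all $u\neq0$ and $y\geq0$, and for $u=0$ both sides vanish. Since $\Psi\leq11\|\cdot\|_*$, running the argument with $h/(11(2n+7))$ in place of $h$ proves the theorem.
\end{proof}

\section{Proof of lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Regard diagonal tuples as points of $(\R^k)^d$, and let
\[
\mathcal B=\Big\{\br\in(\R^k)^d:\sum_x\|\br(x)-\bs(x)\|_\infty\leq2\delta\Big\}.
\]
For a diagonal $\bo\in\Be(\bs)$, let $\mathcal R(\bo)$ be the compact convex set of its images under stochastic matrices. Dephasing maps each tuple of $\Be(\bs)$ to a diagonal tuple of $\Be(\bs)$. So a common point of $\mathcal B$ and all the $\mathcal R(\bo)$ would be a floor within distance $\delta$ of $\bs$, and there is none. By compactness, there are $\bo^1,\dots,\bo^J$ such that $\mathcal R(\bo^1)\times\dots\times\mathcal R(\bo^J)\times\mathcal B$ misses the subspace $\{(\br,\dots,\br)\}$.

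Some linear functional therefore vanishes on this subspace and is strictly negative on the product. In other words, there are vectors $a_x^j\in\R^k$, with $a_x:=\sum_ja_x^j$, such that
\[
\sum_j\max_{\br\in\mathcal R(\bo^j)}\sum_xa_x^j\cdot\br(x)<\min_{\br\in\mathcal B}\sum_xa_x\cdot\br(x)=\sum_xa_x\cdot\bs(x)-2\delta\max_x\|a_x\|_1.
\]
The $a_x$ are not all zero, because the sets $\mathcal R(\bo^j)$ share the point $(\tau,\dots,\tau)$. We normalize so that $\max_x\|a_x\|_1=1/(2k)$, and put $A_j=\conv\{a_x^j\}_x$ and $A=\conv\{a_x\}_x\subset\sum_jA_j$. Optimizing over the stochastic matrix shows that the $j$th maximum equals $V_{\bo^j}(A_j)$. Also $\sum_xa_x\cdot\bs(x)\leq V_{\bs}(A)$. This gives \eqref{eq:dual}.

Finally, let $b^j$ minimize $s$ on $A_j$. Translate $A_j$ by $-b^j$ and $A$ by $-\sum_jb^j$. Both sides of \eqref{eq:dual} change by $\sum_js(b^j)$, and the translated polytopes have all the stated properties.
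\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separated}]
Let $\delta$ be the sum in the lemma, and assume $\delta\leq1$. All implied constants below depend only on the absolute constant $g$. The operator $(\one-\re(zZ_i))/D$ is a linear combination of $\pi_1^i,\pi_2^i,\pi_3^i$, with bounded coefficients which do not depend on $i$. Take Kraus representations of the $\Lambda_i$ and absorb the factors $H_i^{-1/2}$ and $H_j^{1/2}$ from \eqref{eq:pencil}. We obtain finitely many matrices $K_\nu$ and indices $i(\nu)\neq j$ with
\[
\Big\|\sum_\nu K_\nu^*L_{i(\nu)}(z)K_\nu-L_j(z)\Big\|_1=O(\delta m)\qquad\text{for }|z|=1.
\]
Let $\mathcal E=\bigoplus_\nu\CC^m$ and $\tilde U_a=\bigoplus_\nu U_a^{i(\nu)}$. Build $\tilde G$, $\tilde H$ and $\tilde L(z)$ from the $\tilde U_a$ as before, with $\mathcal E$ in place of $\CC^m$. Stack the $K_\nu$ into one operator $K:(\CC^m)^{r+1}\to\mathcal E^{r+1}$, with blocks $K_{a,b}:\CC^m\to\mathcal E$ for $0\leq a,b\leq r$. Then
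\begin{equation}\label{eq:K}
\|K^*\tilde L(z)K-L_j(z)\|_1=O(\delta m).
\end{equation}
Averaging over $z$ gives $\tr(K^*\tilde HK)=O(m)$, so $\|K\|_2^2=O(m)$.

We first show that $K$ is nearly block-scalar. Since $L_j(z)v(z)=0$ and $\tilde G\geq\frac12\one$, estimate \eqref{eq:K} implies $\|(Q-zP)Kv(z)\|_2^2=O(\delta m)$. For $0\leq a<r$, the $a$th block of $(Q-zP)Kv(z)$ is
\[
K_{a+1,0}+\sum_{b=0}^{r-1}z^{b+1}\big(K_{a+1,b+1}-K_{a,b}\big)-z^{r+1}K_{a,r}.
\]
By Parseval's identity, every coefficient has Hilbert--Schmidt norm $O(\sqrt{\delta m})$. So, up to errors of this size, the blocks of $K$ are constant along diagonals, each diagonal below the main one begins with zero, and each diagonal above it ends with zero. With $W=K_{0,0}$ we conclude that $\|K-\one\otimes W\|_2=O(\sqrt{\delta m})$.

By the Cauchy--Schwarz inequality, replacing $K$ by $\one\otimes W$ in \eqref{eq:K} costs $O(\sqrt\delta\,m)$. Thus $\Gamma=(\one\otimes W)^*\tilde G(\one\otimes W)-G_j$ satisfies
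\[
\|(Q-zP)^*\Gamma(Q-zP)\|_1=O(\sqrt\delta\,m)\qquad\text{for }|z|=1.
\]
The Fourier coefficient of $z$ is $-Q^*\Gamma P$, and $PP^*=QQ^*=\one$. Hence $\|\Gamma\|_1=O(\sqrt\delta\,m)$. Reading off the blocks $(0,0)$ and $(0,2a)$ in \eqref{eq:G}, we find that $W^*W-\one$ and all the $W^*\tilde U_aW-U_a^j$ have trace norm $O(\sqrt\delta\,m)$. Therefore
\[
gm-O(\sqrt\delta\,m)\leq\Big|\sum_a\tr\big(W^*\tilde U_aW(U_a^j)^*\big)\Big|\leq(1-\kappa)g\,\|W\|_2^2\leq(1-\kappa)gm+O(\sqrt\delta\,m).
\]
The middle step is \eqref{eq:pisier}, applied to each summand of $\mathcal E$. It follows that $\kappa=O(\sqrt\delta)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the covering theorem of Arya, da Fonseca and Mount \cite{AFM24}, in the following special case. \emph{For $n\geq2$ and $\theta\in(0,1]$, an origin-symmetric convex body $\mathcal K\subset\R^n$ can be covered by at most $2^{O(n)}\theta^{-(n-1)/2}$ sets of the form $z+C$, where $C$ is an origin-symmetric convex body (depending on the set) and $z+2C\subset(1+\theta)\mathcal K$.}

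Apply this with $\mathcal K=\{\Psi\leq1\}$ and $\theta=h/3$, and keep only those sets $z+C$ which contain a point $u_0$ with $\Psi(u_0)=1$. The function $\chi=1+\theta-\Psi$ is concave and non-negative on $z+2C$. For $u\in z+\frac32C$, the point $u'=u_0+\frac25(u_0-u)$ lies in $z+2C$, and $u_0=\frac27u+\frac57u'$. So $0\leq\chi(u)\leq\frac72\chi(u_0)=\frac72\theta$, and $|\Psi-1|\leq h$ on $z+\frac32C$.

By John's theorem there are coordinates in which $C$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt n$. Triangulate a grid of cubes of diameter $\frac12$. The simplices which meet $z+C$ lie in $z+\frac32C$, and their number is bounded in terms of $n$ alone.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\Sigma$ have vertices $u_0,\dots,u_n$ and centroid $\bar u$. We drop $\Sigma$ from the notation. As $\ell$ is affine, the functions
\[
F_j^0(u)=f_{A_j}(u,\ell(u)),\qquad F_j^1(u)=f_{A_j}(u,\ell(u)+h)
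\]
are convex. So for $u\in\Sigma$, Proposition~\ref{prop:simplex}(a) gives
\[
D_j(u)\leq IF_j^0(u)-F_j^1(u)=ID_j(u)+\gap F_j^1(u)\leq\sum_{i=0}^nD_j(u_i)+(n+1)\gap F_j^1(\bar u).
\]
The right side does not depend on $u$, and is linear in $f_{A_j}$. Summing over $j$, and writing $F^1(u)=\sum_jF^1_j(u)=f_S(u,\ell(u)+h)$, we get
\[
\sum_j\max_{u\in\Sigma}D_j(u)\leq2(n+1)h+(n+1)\gap F^1(\bar u).
\]
By \eqref{eq:above}, \eqref{eq:psi} and \eqref{eq:ell}, we have $\psi-2\varphi_2-10h\leq F^1\leq\psi-2\varphi_2$ on $\Sigma$. Hence $\gap F^1\leq\gap\psi-2\gap\varphi_2+10h\leq12h$ by \eqref{eq:gaps}, and the lemma follows.
\end{proof}

\appendix

\section{An elementary property of convex functions on a simplex}\label{sec:app}

\begin{proposition}\label{prop:simplex}
Let $f$ be convex on an $n$-simplex $\Sigma$ with centroid $\bar u$, and let $u\in\Sigma$.
\begin{enumerate}[(a)]
\item We have $\gap f(u)\leq(n+1)\gap f(\bar u)$.
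\item If $f\geq0$ and $f(\bar u)=0$, then $f(u)\leq(n+1)\gap f(\bar u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u$ have barycentric coordinates $\theta_i$, and let $u'\in\Sigma$ have coordinates $(1-\theta_i)/n$. Then $\bar u=(u+nu')/(n+1)$, and (a) follows because $\gap f$ is concave and non-negative. For (b), $f(u)$ is at most the sum of the values of $f$ at the vertices. This sum is $(n+1)If(\bar u)=(n+1)\gap f(\bar u)$.
\end{proof}

\begin{thebibliography}{MNW17x}

\bibitem[AFM24]{AFM24} S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. \emph{SIAM J. Comput.} 53 (2024).

\bibitem[And73]{And73} T. Ando. Structure of operators with numerical radius one. \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem[Aud07]{Aud07} K. M. R. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A} 40 (2007).

\bibitem[BI75]{BI75} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16 (1975).

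\bibitem[BL88]{BL88} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35 (1988).

\bibitem[Bla53]{Bla53} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24 (1953).

\bibitem[BR14]{BR14} N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. \emph{Proc. IEEE International Symposium on Information Theory} (2014).

\bibitem[Dah99]{Dah99} G. Dahl. Matrix majorization. \emph{Linear Algebra Appl.} 288 (1999).

\bibitem[Dud74]{Dud74} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10 (1974).

\bibitem[FFHT23]{FFHT23} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel. Matrix majorization in large samples. arXiv:2301.07353.

\bibitem[Gou26]{Gou26} G. Gour. Optimal universal bounds for quantum divergences. arXiv:2603.09885.

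\bibitem[Har25]{Har25} S. J. Harris. Four-dimensional operator systems without the lifting property. Preprint (2025).

\bibitem[HD17a]{HD17a} E. P. Hanson and N. Datta. Maximum and minimum entropy states yielding local continuity bounds. arXiv:1706.02212.

\bibitem[HD17b]{HD17b} E. P. Hanson and N. Datta. Tight uniform continuity bound for a family of entropies. arXiv:1707.04249.

\bibitem[HD19]{HD19} E. P. Hanson and N. Datta. Universal proofs of entropic continuity bounds via majorization flow. arXiv:1909.06981.

\bibitem[HOS17]{HOS17} M. Horodecki, J. Oppenheim and C. Sparaciari. Approximate majorization. arXiv:1706.05264.

\bibitem[HS73]{HS73} P. J. Huber and V. Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1 (1973).

\bibitem[Hub65]{Hub65} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36 (1965).

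\bibitem[HY10]{HY10} S.-W. Ho and R. W. Yeung. The interplay between entropy and variational distance. \emph{IEEE Trans. Inform. Theory} 56 (2010).

\bibitem[JP95]{JP95} M. Junge and G. Pisier. Bilinear forms on exact operator spaces and $B(H)\otimes B(H)$. \emph{Geom. Funct. Anal.} 5 (1995).

\bibitem[MNW17]{MNW17} R. van der Meer, N. Ng and S. Wehner. Smoothed generalized free energies for thermodynamics. arXiv:1706.03193.

\bibitem[Pis14]{Pis14} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16 (2014).

\end{thebibliography}
\end{document}
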